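# Polynomial Diameter Bounds for Network Flow Problems with Few Side Constraints and Side Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs in $n$ variables whose matrix has at most two nonzero entries per column after $r$ rows and $s$ columns are deleted. All entries are arbitrary reals. If the feasible region has a vertex, its diameter is at most

$$n^{O(1)}\,(r+2)^{O(\log (r+2))}\,\min\{2^s,\ n^{\log (s+1)}\}.$$

This is polynomial for $r\le 2^{\sqrt{\log n}}$ and $s=O(\log n)$. The polynomial Hirsch conjecture also holds for every matrix that differs from a network matrix by a matrix of rank $O(\log n)$. When $s=0$, the bound holds for monotone sequences of simplex pivots. In contrast, with a single side constraint, parametrizations of the right hand side that ignore the costs can be forced to take exponentially many pivots, provided they avoid the origin and start away from the target ray.

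---

Our subject is the linear program

$$\begin{aligned} &\text{Minimize} && cx\\ &\text{Subject to} && Ax=b\\ & && l\le x\le u,\end{aligned}\tag{1}$$

where $A$ is a real matrix with $n\ge2$ columns. Bounds may be infinite, but we assume that the feasible region has a vertex. A *generalized network matrix* has at most two nonzero entries in each column. Problem (1) has $r$ *side constraints* and $s$ *side variables* if deleting $r$ rows and $s$ columns of $A$ leaves such a matrix. Examples are flows with budget constraints and two-stage stochastic programs with network recourse.

Zadeh (1973) gave pure networks on which a linear parametrization of $b$ meets exponentially many optimal bases. Orlin (1983) replaced the line by a path derived from the scaling method of Edmonds and Karp (1972), and obtained a polynomial number of dual pivots. Later, Orlin (1997) found a polynomial primal rule, and Borgwardt, De Loera and Finhold (2018) proved the Hirsch bound for network flow polytopes. Dyer and Frieze (1994) gave a polynomial diameter bound for totally unimodular matrices. The bounds of Bonifas et al. (2014) and of Dadush and Hähnle (2016) are polynomial in the dimension and the largest subdeterminant.

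These results give no polynomial bound for (1), because one side row or column can make the subdeterminants arbitrarily large. The general bound of Kalai and Kleitman (1992), recently refined by Liu, Ge and Ye (2026), is $n^{O(\log n)}$. The polynomial bound of Natura (2026) concerns circuit steps, which need not follow edges.

We show that the network part of (1) contributes only a polynomial factor to the diameter. The remaining factors are general bounds for polyhedra of dimension $O(r+1)$ and $s+1$. Section 3 treats side constraints, with monotone paths. Section 4 treats side variables, with paths that need not be monotone. Its main step is that every line of right hand sides is covered by few *feasible* bases, however many optimal bases it meets. Section 5 shows that Orlin's method, in which the path depends on $b$ but not on $c$, fails for one side constraint.

## 2. Preliminaries: Sparse Systems of Inequalities

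We work in inequality form. Let $a_1,\dots,a_n$ be linear functionals that span the dual of a $d$-dimensional space $V$, and let

$$P=\{y\in V: a_iy\le b_i \text{ for } i=1,\dots,n\}.\tag{2}$$

After a translation, the feasible region of (1) has this form, with $V=\ker A$ and with one functional $\pm x_j$ for each finite bound. In form (2) we maximize the objective.

A *basis* is a set of $d$ inequalities with independent functionals. It is *feasible* if the point at which they are tight lies in $P$. It is *optimal* if, in addition, the objective is a nonnegative combination of its functionals. A *pivot* passes between two feasible bases that differ in one element, so the corresponding vertices are equal or adjacent. A pivot is *monotone* if the objective does not decrease.

A *flat* is a subspace $U=\{y\in V: a_jy=0 \text{ for } j\in J\}$. Two functionals are *parallel on* $U$ if their restrictions to $U$ are nonzero and are positive multiples of each other. For integers $\rho\ge1$ and $r\ge0$, the list $a_1,\dots,a_n$ is **$(\rho,r)$-sparse** if it has at most $\rho(\dim U+r)$ parallel classes on every flat $U$. This property does not involve $b$. It passes to sublists and to restrictions to flats.

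**LEMMA 1.** The restriction of a $(\rho,0)$-sparse list to a subspace $W$ of codimension at most $r$ is $(\rho,r)$-sparse.

PROOF. Each flat of the restricted list is $U\cap W$ for some flat $U$, and $\dim U\le\dim(U\cap W)+r$. Restriction from $U$ to $U\cap W$ cannot increase the number of parallel classes. □

**LEMMA 2.** The following lists are $(6,0)$-sparse.

(a) The functionals $\pm x_j$ on the kernel of a generalized network matrix.

(b) The functionals $\pm(y_i-y_j)$, for the edges $ij$ of a connected planar graph, on the space of node potentials that vanish at a root.

PROOF. (a) A flat $U$ is the kernel of a submatrix formed by some of the columns. Delete the columns whose variables vanish on $U$, and delete all zero rows. No remaining row has exactly one nonzero entry.

If a row has exactly two nonzero entries, its two variables are proportional on $U$. Substitute one for the other, and again delete zero rows. The merged column has at most two nonzero entries. The kernel is unchanged up to isomorphism, and no variable vanishes on it.

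Repeat until every row has at least three nonzero entries. If $m'$ rows and $n'$ columns remain, then $3m'\le 2n'$. Hence $\dim U\ge n'-m'\ge n'/3$. Every original variable is a multiple of a remaining one or is zero, so there are at most $2n'\le6\dim U$ classes.

(b) A flat $U$ corresponds to a contraction of the graph with $\dim U+1$ nodes. This contraction is planar, so it has at most $3\dim U$ adjacent pairs. □

Let $D(d,n)$ be the largest diameter of a pointed polyhedron with dimension at most $d$ and at most $n$ facets. Let $H(d,n)$ be the largest length of a shortest improving path to the optimum on such a polyhedron. Here the maximum is over all starting vertices and all objectives that are bounded above and take distinct values at the vertices. We use two known bounds, in which logarithms have base 2:

$$D(d,n)\le H(d,n)\le 2n^{\log d+1},\qquad D(d,n)\le 2^{d-1}n.\tag{3}$$

The first is Kalai's monotone version of the Kalai–Kleitman bound; see Ziegler (1995, Theorem 3.10). The second is the bound of Larman (1970), in the form that Eisenbrand et al. (2010) proved for polyhedra.

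Throughout Sections 3 and 4 we put

$$\sigma=\rho+2,\qquad t=\rho r+1,\qquad \alpha=2\sigma\ln(2\sigma),\qquad H_0=H(t+1,\sigma t+2)+1.$$

For an integer $e\ge2$, put $g=g(e)=\lceil e/(2\sigma)\rceil$. Then $1\le g\le e/2$. Since $e-g\le e(1-1/(2\sigma))$, we also have

$$2\sigma\,(e-g)^\alpha\le e^\alpha.\tag{4}$$

The next lemma is a form of the bound of Johnson (1962).

**LEMMA 3.** Let $B_1,\dots,B_q$ be $e$-element subsets of a set with at most $\sigma e$ elements. If any two of them share fewer than $g$ elements, then $q<2\sigma$.

PROOF. Suppose that element $x$ lies in $q_x$ of the sets. Then $\sum q_x=qe$. Each pairwise intersection has size less than $e/(2\sigma)$. By the Cauchy–Schwarz inequality,

$$\frac{q^2e}{\sigma}\le\sum_x q_x^2< qe+\frac{q^2e}{2\sigma}.$$

Hence $q<2\sigma$. □

Degeneracy is removed by the usual perturbation. Let $B^0$ be a feasible basis, and let $c$ be bounded above on $P$. Add $\varepsilon^i$ to $b_i$ for each $i\notin B^0$, and then replace $c$ by $c+\sum_i\delta^ia_i$. For small $\varepsilon>0$, and then small $\delta>0$, the following hold.

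(5.1) The basis $B^0$ remains feasible, and the inequalities tight at any point are independent. Indeed, every dependency among the $a_i$ involves an index outside $B^0$, so the same combination of the right hand sides is a nonzero polynomial in $\varepsilon$.

(5.2) The objective takes distinct values at the vertices, is nonzero on every one-dimensional flat, and decreases along every ray of $P$.

(5.3) Feasible and optimal bases of the perturbed problem are feasible and optimal, respectively, for the original one. An improving edge gives a monotone pivot.

By (5.1), each vertex of an $e$-dimensional face $F$ lies on exactly $e$ facets of $F$, and any $g$ of these meet in a face of dimension $e-g$. Distinct facets of $F$ belong to distinct parallel classes. Thus, for a $(\rho,r)$-sparse list,

$$F\text{ has at most }\rho(e+r)\le\sigma\max(e,t)\text{ facets.}\tag{6}$$

## 3. Pivoting with Side Constraints

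The *top* of a face is its best vertex. The procedure below moves from a vertex $v$ of a face $F$ to the top of $F$. It resembles Larman's method of staying on the facet that leads farthest, but it stays on a fixed fraction of the current facets at once.

**Face Pivoting**

(7.0) Let $e=\dim F$. If $e\le t$, follow a shortest improving path to the top of $F$ and stop. Otherwise put $v_1=v$ and $i=1$.

(7.1) Among the faces of $F$ of dimension $e-g$ that contain $v_i$, choose one with the highest top. Move to that top recursively.

(7.2) If the current vertex is the top of $F$, stop. Otherwise follow one improving edge of $F$, call its endpoint $v_{i+1}$, increase $i$, and return to (7.1).

**THEOREM 1.** Suppose that the functionals in (2) are $(\rho,r)$-sparse, that $d\ge1$, and that the objective is bounded above on $P$. From every feasible basis, an optimal basis can be reached by fewer than $d^\alpha H_0$ monotone pivots. In particular, the diameter of $P$ is less than $d^\alpha H_0$.

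PROOF. Perturb the problem as above. Let $f(e)$ be the largest number of vertices that procedure (7) visits in a face of dimension $e\ge1$. We show that $f(e)\le e^\alpha H_0$. For $e\le t$ this follows from (6).

Let $e>t$, and let $v_1,\dots,v_q$ be the vertices defined by the procedure. If $i<j$, then $v_j$ is higher than the top of every $(e-g)$-dimensional face of $F$ through $v_i$. Hence $v_i$ and $v_j$ share fewer than $g$ facets of $F$. By (6) and Lemma 3, $q<2\sigma$. By induction and (4),

$$f(e)\le 2\sigma f(e-g)\le 2\sigma(e-g)^\alpha H_0\le e^\alpha H_0 .$$

Now apply (5.3). For the last assertion, choose an objective whose only maximizer is the desired end vertex. □

Step (7.1) searches over exponentially many faces. At the price of a worse dependence on $r$, this search can be replaced by bisection along a parametric path.

**THEOREM 2.** Fix $\rho$. Under the hypotheses of Theorem 1, with rational data, one can compute a sequence of at most $d^\alpha2^{\sigma t}$ monotone pivots from a given feasible basis to an optimal basis. The time is polynomial in this bound and in the input size. The computation uses a polynomial-time linear programming algorithm as a subroutine.

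PROOF. Perturb as before. Put $c^0=\sum_{i\in B^0}\gamma^ia_i$ for small $\gamma>0$, and put $c^\theta=(1-\theta)c^0+\theta c$ for $0\le\theta\le1$.

On a two-dimensional flat, the determinant of $c^0$ and $c$ is a nonzero polynomial in $\gamma$. We may therefore assume that no $c^\theta$ is constant on a two-dimensional face. Every $c^\theta$ decreases along every ray of $P$. The standard bound on roots of polynomials allows $\varepsilon$, $\delta$ and $\gamma$ to have polynomial size.

For a face $F$, let $v_F(\theta)$ be the vertex that maximizes $c^\theta$ on $F$, with ties broken in favor of $c$. As $\theta$ increases, this vertex changes at finitely many breakpoints, each time along one $c$-improving edge. The breakpoints are rationals of polynomial size. So there is a polynomially bounded $L$ such that, in every face, consecutive multiples of $2^{-L}$ give equal or adjacent vertices. Call these multiples *grid points*.

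For grid points $\theta'\le\theta''$, we construct an improving path from $v_F(\theta')$ to $v_F(\theta'')$. The theorem is the case $F=P$, $\theta'=0$, $\theta''=1$. If $e=\dim F\le t$, follow the parametric path. By (6), it has at most $2^{\sigma t}$ vertices.

Otherwise call two grid points *linked* if their vertices share at least $g$ facets of $F$. Every grid point is linked to itself. Choose *anchors* as follows.

(8.0) The first anchor is $\theta'$.

(8.1) If $\theta''$ is linked to an anchor, stop.

(8.2) By bisection between the last anchor and $\theta''$, find consecutive grid points $\mu<\mu^+$ such that $\mu$ is linked to some anchor and $\mu^+$ is linked to none. Make $\mu^+$ the next anchor, and return to (8.1).

No two anchors are linked, so there are fewer than $2\sigma$ of them by Lemma 3. Tracing back from $\theta''$ gives a nondecreasing chain from $\theta'$ to $\theta''$. It consists of fewer than $2\sigma$ linked pairs, separated by single improving edges.

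The two vertices of a linked pair lie in a face $G$ of dimension $e-g$, and $v_G$ agrees with $v_F$ at both grid points. We may therefore join them recursively in $G$.

The count in Theorem 1 now applies with $2^{\sigma t}$ in place of $H_0$. The recursion tree has at most $d^\alpha$ leaves, and each other call solves $O(\sigma L)$ linear programs. □

## 4. Parametric Right Hand Sides and Side Variables

Side variables destroy sparsity. Two side variables and $n$ slack variables already describe an arbitrary $n$-gon. We recover sparsity by moving the side variables along a line and regarding them as part of the right hand side.

Consider a system

$$a_iy\le b_i(\theta)\quad (i=1,\dots,n),\qquad \theta\in I,\tag{9}$$

where the $a_i$ span the dual of $V$, each $b_i$ is affine, and $I$ is a compact interval. We assume that the system is feasible for every $\theta\in I$. The values of $\theta$ at which a given basis is feasible form a closed interval, possibly empty. A *cover* is a set of bases whose intervals cover $I$.

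**LEMMA 4.** Suppose that (9) is $(\rho,r)$-sparse and that $\dim V=e\ge1$. Then $I$ can be divided into at most $\lceil n/e\rceil$ closed intervals, on each of which (9) is equivalent to a subsystem of at most $\sigma\max(e,t)$ inequalities whose functionals still span.

PROOF. Inequalities with $a_i=0$ hold throughout $I$ and may be dropped. Scale the others so that parallel functionals are equal. In each class only the minimum of the right hand sides matters. This minimum is a piecewise linear function with fewer breakpoints than the class has members.

List the breakpoints of all classes in increasing order, with multiplicity. There are at most $n-1$ of them. Cut $I$ at every $e$-th one. This gives at most $\lceil n/e\rceil$ intervals, each with fewer than $e$ breakpoints in its interior.

On each interval, retain one inequality for each linear piece of each minimum. Every class is represented. The number retained is at most $\rho(e+r)+e\le\sigma\max(e,t)$. □

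**THEOREM 3.** If (9) is $(\rho,r)$-sparse and $\dim V=d\ge1$, then it has a cover with at most $n\,d^{2\alpha}H_0$ bases.

PROOF. Let $M(e)$ be the largest number of bases needed to cover a $(\rho,r)$-sparse system of dimension $e$ with at most $\sigma\max(e,t)$ inequalities. We prove the relations

$$M(e)\le H_0\quad\text{for }1\le e\le t,\tag{10}$$

$$M(e)\le4\sigma^2M(e-g)\quad\text{for }e>t.\tag{11}$$

With (4), they give $M(e)\le e^{2\alpha}H_0$. The theorem then follows from Lemma 4. In both proofs we may assume that $I$ has positive length.

To prove (10), consider the polyhedron of all pairs $(y,\theta)$ that satisfy (9). It is pointed, has dimension at most $t+1$, and is defined by at most $\sigma t+2$ inequalities. It has a vertex over each end of $I$. Join two such vertices by a path with at most $H_0$ edges.

The edges of this path on which $\theta$ is not constant project onto all of $I$. The inequalities tight along such an edge determine a line on which $\theta$ varies. Their functionals $a_i$ therefore have no common zero in $V$ other than the origin. Hence they contain a basis, and that basis is feasible along the edge. This proves (10).

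To prove (11), let $\theta_0$ be the left end of $I$. As long as $\theta_{i-1}$ is not the right end, do the following.

(12.1) Choose a basis $B_i$ that is feasible on an interval of positive length starting at $\theta_{i-1}$. One exists because the finitely many feasibility intervals cover $I$.

(12.2) Let $\theta_i$ be the largest $\theta\in I$ at which some $g$ inequalities of $B_i$ are simultaneously tight at a feasible point. Let $J_i$ be such a set of $g$ inequalities.

The maximum in (12.2) is attained because projections of polyhedra are closed. By (12.1), $\theta_i>\theta_{i-1}$.

If $i<j$, then $B_j$ is feasible at some $\theta>\theta_i$. Hence $|B_i\cap B_j|<g$. By Lemma 3, the process reaches the right end of $I$ in fewer than $2\sigma$ steps.

The inequalities $J_i$ are tight at a feasible point for $\theta_{i-1}$, and also at one for $\theta_i$. By convexity, the same holds for each $\theta$ between them. Choose an affine function $y_0(\theta)$ that satisfies $J_i$ with equality. Substitute $y=y_0(\theta)+z$, where $z$ lies in the flat defined by $J_i$.

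The result is a $(\rho,r)$-sparse system in $z$ that is feasible on $[\theta_{i-1},\theta_i]$. It has dimension $e-g\ge e/2$ and at most $\sigma e$ inequalities. Lemma 4 divides its interval into at most $2\sigma$ parts, each of which is covered by $M(e-g)$ bases. Adjoining $J_i$ to these bases gives feasible bases of the original system. This proves (11). □

**THEOREM 4.** Let $Q$ be a pointed polyhedron defined by $n$ inequalities in a space $W$. Suppose that their functionals are $(\rho,r)$-sparse on a subspace $V$ of dimension $d\ge1$ and codimension at most $s$. Then the diameter of $Q$ is at most

$$2n\,d^{3\alpha}H_0^2\;D(s+1,n).$$

PROOF. Let $p$ and $q$ be vertices of $Q$. For $0\le\theta\le1$, put

$$Q_\theta=Q\cap\bigl(p+\theta(q-p)+V\bigr).$$

These sections are nonempty and form a system of type (9). The point $p$ is a vertex of $Q_0$, and $q$ is a vertex of $Q_1$.

By Theorem 3 there are numbers $0=\theta_0\le\dots\le\theta_M=1$ and bases $B_1,\dots,B_M$, with $M\le nd^{2\alpha}H_0$, such that $B_j$ is feasible on $[\theta_{j-1},\theta_j]$.

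Construct a polygonal path as follows. Walk along edges of $Q_0$ from $p$ to the point of $B_1$. Keep $B_1$ tight while $\theta$ increases to $\theta_1$; this traces one segment. Walk along edges of $Q_{\theta_1}$ to the point of $B_2$. Continue in this way, and finish with a walk to $q$ in $Q_1$.

By Theorem 1, each of the $M+1$ walks needs fewer than $d^\alpha H_0$ edges. The proof of that theorem bounds the number of vertices of each walk by $d^\alpha H_0$. So the whole path has at most $2Md^\alpha H_0$ segments.

Along each segment, $d-1$ inequalities are tight whose functionals are independent on $V$, and hence on $W$. The segment therefore lies in a face of $Q$ of dimension at most $s+1$. Consecutive faces meet, so they share a vertex of $Q$. Joining these vertices inside the successive faces takes at most $D(s+1,n)$ edges per face. □

We can now state the consequences for (1). Here $n$ is again the number of columns, and all implied constants are absolute.

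**COROLLARY.** Suppose that the feasible region of (1) has a vertex.

(a) If (1) has $r$ side constraints and $s$ side variables, the diameter is at most

$$n^{O(1)}(r+2)^{O(\log(r+2))}\min\{2^s,\ n^{\log(s+1)}\}.$$

(b) If $A=G+R$, where $G$ is a generalized network matrix and $R$ has rank $k$, the same bound holds with $r=s=k$. It is polynomial for $k=O(\log n)$, and is at most $n^{O(\log(k+2))}$ for every $k$.

(c) If (1) has $r$ side constraints, no side variables and a finite optimum, then $n^{O(1)}(r+2)^{O(\log(r+2))}$ monotone pivots lead from any feasible basis to an optimal one. For rational data and $r=O(\log n)$, a monotone sequence of polynomial length can be computed in polynomial time.

PROOF. For (a), let $G$ be the matrix that remains after the deletions. Let $V$ consist of the vectors in $\ker A$ whose side variables vanish. It has codimension at most $s$ in $\ker A$. It may also be viewed as a subspace of $\ker G$ of codimension at most $r$.

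For (b), let $V=\ker G\cap\ker R=\ker A\cap\ker R$. This space has codimension at most $k$ in both $\ker G$ and $\ker A$.

In either case, Lemmas 1 and 2 show that the bound functionals are $(6,r)$-sparse on $V$. Apply Theorem 4 and (3). If $V=0$, the region has dimension at most $s$, and (3) suffices. Part (c) follows in the same way from Theorems 1 and 2. □

Every program in standard form with $r$ rows is an instance of (a) with an empty network. Every pointed $s$-dimensional polyhedron is an instance with $s$ side variables and slack columns. Replacing either of the last two factors in (a) by a polynomial in $n$, $r$ and $s$ would therefore prove the polynomial Hirsch conjecture in full.

## 5. Parametrizations That Ignore the Costs

The paths above depend on all of the data. Orlin's path of right hand sides is chosen without reference to $c$. We now show that such a choice can fail after one row is added.

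Black and Xue (2026) obstruct all straight paths by combining several copies of one hard instance. We use a related idea, but let the costs select the copy. This obstructs arbitrary curves.

**THEOREM 5.** For each $\nu\ge1$ there is a system $Ax=b$, $x\ge0$ with $12\nu+6$ rows and $O(\nu)$ columns, consisting of a planar pure network and one integral side constraint, together with $O(\nu)$ nonnegative cost vectors, for which the following holds.

Consider a continuous path of right hand sides that avoids $0$ and ends at $b$. Suppose that no positive multiple of its initial supply vector is within distance 1, in the maximum norm, of the supply vector of $b$. Then, for one of the cost vectors, at least $2^\nu$ bases are needed to provide an optimal basis at every point of the path.

All subdeterminants of $A$ are $O(\nu^22^\nu)$.

PROOF. We begin with Zadeh's network, in the recursive form of Disser and Skutella (2019). The network $Z_0$ is one arc from $S_0$ to $T_0$, with capacity 1 and cost 0.

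To obtain $Z_i$ from $Z_{i-1}$, put $\kappa=2^{i-1}$ and add nodes $S_i$ and $T_i$. Add arcs $(S_i,S_{i-1})$ and $(T_{i-1},T_i)$ of cost 0. Add arcs $(S_i,T_{i-1})$ and $(S_{i-1},T_i)$ of cost $\kappa-\frac12$. All four have capacity $\kappa$.

Let $f_i(\theta)$ be the least cost of sending $\theta$ units from $S_i$ to $T_i$. We claim that $f_i$ has slope $j$ on $[j,j+1]$ for $j=0,\dots,2^i-1$. If $z$ units pass through $Z_{i-1}$, the least cost is $f_{i-1}(z)+(\kappa-\frac12)(\theta-z)$. The possible values are $0\le z\le\min(\theta,2\kappa-\theta)$. By induction the slopes of $f_{i-1}$ are at most $\kappa-1$, so the largest $z$ is best. Substitution gives the claim.

The graph $Z_i$ remains planar when an edge $S_iT_i$ is added, since it then arises from $K_4$ by substituting $Z_{i-1}$ for one edge.

Put $N=2^\nu$. Remove the capacities of $Z_\nu$ in the usual way. An arc $(p,q)$ of capacity $\kappa$ is replaced by a new node of demand $\kappa$, with an arc from $p$ at the old cost and an arc from $q$ at cost 0. The supply of $q$ rises by $\kappa$. Next add the reverse of every arc. Give these arcs costs so large that an optimal dual solution for each of the $N$ unit intervals remains feasible.

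Call the result $Z$. It has $m+1$ nodes, where $m=6\nu+2$. Delete the row of one root node. Let $\psi$ be the optimal cost as a function of the supplies; it is finite everywhere. We have

$$\psi(w+\theta v)=f_\nu(\theta)\qquad(0\le\theta\le N),$$

where $w$ is integral and $v$ is the incidence column of an arc from $S_\nu$ to $T_\nu$.

Fix a spanning tree of $Z$, and give each supply vector the coordinates formed by its signed flows on this tree. The total capacity of $Z_\nu$ is less than $4N$, so $|w_i|\le4N$. We need the following fact.

(13) If $j\in\{0,\dots,N-1\}$ and $\sum_i|\eta_i|<\frac12$, then every optimal dual solution $y$ for the supplies $w+(j+\frac12)v+\eta$ satisfies $yv=j$.

To see this, take an optimal flow supported on a forest, and extend the forest to a spanning tree. On that tree, the flows for $\eta$ have absolute value less than $\frac12$. The flows for $w+(j+\frac12)v$ are multiples of $\frac12$. The latter are therefore nonnegative on the forest and zero elsewhere. By complementary slackness, $y$ is optimal for $w+(j+\frac12)v$. So $yv$ equals the slope of $f_\nu$ at $j+\frac12$, which proves (13).

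We now define $A$. Take two copies of $Z$ with a common root, and join one further node $o$ to the root. Number the tree arcs of the two copies $1,\dots,2m$. A right hand side consists of tree coordinates $b_1,\dots,b_{2m}$, a supply $h$ at $o$, and a value $\beta$ for the side constraint. The arcs mentioned so far have side coefficient 0. Add the following arcs.

(14.1) For each $i$, a parallel copy of tree arc $i$, with side coefficient $8mN$.

(14.2) For each $i$, an arc from $o$ to the root, with side coefficient $-8mw_i$.

(14.3) In each copy of $Z$, and for each $\tau=\pm1$, a return arc from $T_\nu$ to $S_\nu$, with side coefficient $\tau$.

Include the negative of every column. The graph is planar. Expansion along the side row gives the bound on subdeterminants.

The target $b$ has $b_i=w_i$, $h=N$ and $\beta=0$. The linear forms

$$\ell_0=\beta,\qquad \ell_i=\beta-8m(Nb_i-w_ih)\quad(i=1,\dots,2m)$$

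all vanish at the target.

There is one cost vector for each pair $(i,\tau)$ with $0\le i\le2m$ and $\tau=\pm1$. Call the copy of $Z$ that does not contain tree arc $i$ *active*. If $i=0$, the first copy is active. The active copy keeps its costs. The following columns and their negatives get cost 0:

- the tree arcs of the other copy, with arc $i$ replaced by its version (14.1);
- the arc (14.2) for $i$, or the original arc at $o$ if $i=0$;
- the return arc of sign $\tau$ in the active copy.

With only these columns, the side constraint forces a net flow of $\tau\ell_i$ on the return arc. Every right hand side is feasible, and its optimal cost is

$$\psi\bigl(b^{\rm act}+\tau\ell_i\,v\bigr),\tag{15}$$

where $b^{\rm act}$ is the supply vector of the active copy. Each remaining column is a nonnegative combination of these columns. Give it a cost greater than that of the combination. Then (15) is the optimal cost for the full matrix.

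Let $C$ be the cone on which $|\ell_i|\le h$ for all $i$. The target lies in its interior, and $h>0$ at every nonzero point of $C$. If such a point is scaled so that $h=N$, then

$$|b_i-w_i|\le\frac1{4m}\qquad(i=1,\dots,2m).\tag{16}$$

Its node supplies are then within $\frac14$ of those of the target. So the given path starts outside $C$.

Consider the last point of the path on the boundary of $C$. At this point, $\tau\ell_i=h>0$ for some pair $(i,\tau)$. Use the corresponding cost vector. Scale the rest of the path so that $h=N$; this does not change the optimal bases. Along this part of the path, $\tau\ell_i$ passes from $N$ to $0$. So for each $j=0,\dots,N-1$ there is a point $p_j$ at which $\tau\ell_i=j+\frac12$.

Suppose that one basis were optimal at $p_j$ and at $p_{j'}$, with $j\ne j'$. Then the optimal cost at $p_j+p_{j'}$ would be the sum of the two optimal costs. The argument of $\psi$ in (15) is linear in the right hand side. Hence a dual solution $y$ of $Z$ that is optimal for the sum of the two arguments would be optimal for each. By (13) and (16), this gives $yv=j$ and $yv=j'$, a contradiction. Thus $N$ different bases are needed. □

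Randomization does not help. For any distribution on such paths, one of the $4m+2$ cost vectors requires at least $(2^\nu-1)/(4m+2)$ pivots in expectation. Up to a factor $O(\nu^3)$, this is at least the largest subdeterminant.

The long paths are not caused by a large diameter. The dual polyhedra of these problems satisfy Theorem 4 with $r=0$ and $s=1$, by Lemma 2(b). Their diameters are therefore polynomial.

### Some Concluding Remarks

Theorems 1 to 4 use nothing about networks except sparsity. Geelen and Whittle (2003) proved that a simple matroid with no $U_{2,p}$ minor and no $M(K_q)$ minor has at most a constant times its rank many elements, where the constant depends only on $p$ and $q$. Restriction to a flat is matroid contraction. The four theorems therefore apply, with fixed $\rho$, whenever the matroid of the functionals excludes a fixed line and a fixed clique. They do not give polynomial bounds for all totally unimodular matrices, since the potential differences on complete graphs are not sparse for any fixed $\rho$.

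The exponents are large, and we have not tried to reduce them. For networks, $\alpha$ is just under 45. Theorem 2 constructs a short pivot sequence, but it is not a faster way to solve (1). We do not know whether the paths in Theorem 4 can be made monotone.
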